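# The Lifetime Price of Adversarial Agents in Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ agents each collect $T$ samples from a common Markov decision process and an $\varepsilon$-fraction of them lie, any estimate of $Q^*$ can be biased by order $\varepsilon/\sqrt T$. The attack behind this bound is tuned to one value of $T$. We determine how much bias the same agents can sustain over a whole run. Suppose the server publishes estimates at $K$ successive doublings of the sample size. Averaged over these checkpoints, the optimal value of $\sqrt T$ times the error is of order

$$\frac1{\sqrt N}+\frac{\varepsilon}{K}+\frac{\varepsilon}{\sqrt{K\log(e+\varepsilon^2N/K)}},$$

suppressing discount and coverage factors and a logarithm in the effective number of agents. The lower bound holds for all protocols and uses one MDP and one set of liars throughout. A polynomial-time algorithm attains it from Markov trajectories. In particular, with polynomially many agents, the normalized errors at all checkpoints add up to a constant multiple of what can be forced at one. If the adversary may choose its agents during the run, the optimal average is instead $1/\sqrt N+\varepsilon/\sqrt K$.

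## 1 Introduction

Federated reinforcement learning pools the experience of many agents, which also gives dishonest agents influence over the result. Maity and Mitra [1] quantify this trade-off for $Q$-learning. Their algorithm has error $\widetilde O(1/\sqrt{NT}+\varepsilon/\sqrt T)$, and they prove that no estimator avoids the second term. This suggests that, once $\varepsilon\gg1/\sqrt N$, the adversary dictates the learning curve for as long as learning continues.

Their lower bound says less than that. It fixes $T$ and then chooses an MDP and an attack. During an actual run the MDP and the adversarial agents stay the same, so later data can expose earlier lies. We therefore ask: *how much of the $\varepsilon/\sqrt T$ bias can one set of agents sustain over time?*

**Our Contributions.** We examine the error at $K$ doubling checkpoints, in units of the optimal single-agent error. With $\nu\approx1/\sqrt N$, the optimal rates are as follows.

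| Criterion | Adversarial set | Optimal normalized error |
|---|---|---|
| One prescribed checkpoint | Fixed, or chosen during the run | $\nu+\varepsilon$ |
| Average over $K$ checkpoints | Chosen during the run | $\nu+\varepsilon/\sqrt K$ |
| Average over $K$ checkpoints | Fixed, as in [1] | $\nu+\dfrac\varepsilon K+\dfrac{\varepsilon}{\sqrt{K\log(e+\varepsilon^2/(K\nu^2))}}$ |

- **A Lower Bound for Entire Runs.** Theorem 2 gives one MDP and one attack that force the last rate at a constant fraction of the checkpoints, even with unlimited communication.
- **A Matching Algorithm.** Theorem 1 attains this rate without trusted data. The server uses its own later estimates to audit earlier reports.
- **A Separation between Adversaries.** Theorem 3 establishes the middle row. Choosing agents during the run does not change the rate at one time, but can multiply the average error by $\sqrt K$.

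**Related Work.** The $\varepsilon/\sqrt T$ term appears in distributed optimization [3], learning from untrusted batches [4], and distributed RL [1, 2, 6]. The usual lower bound is a two-point contamination argument [5] at one sample size.

The closest work is that of Kane, Diakonikolas, Xiao and Liu [7], who introduced online robust mean estimation and showed that persistent identities limit cumulative damage. Over $K$ rounds of Gaussian data under strong contamination, they obtain total $\ell_2$ error $O(\varepsilon\sqrt{\log(1/\varepsilon)}\log K)$ efficiently, and $O(\varepsilon)$ with exponentially many sensors. These bounds give an average error of $\varepsilon/\sqrt K$ at best. We go below this level for a fixed adversarial set and find the dependence on $N$. Our lower bounds must also work for a single unchanging parameter, whereas [7] has a new mean in every round.

Past reports are used for Byzantine optimization in [8, 9], and reputation scores based on trusted data in [10]. Our algorithm borrows the linear multiplicative update [11], the total-variance argument for MDPs [12], and recentered Bellman estimates and local subproblems [13, 14]. Without adversaries, it is known that mixing need only affect the burn-in [15]. Our lower bound uses a multiscale prior in the spirit of [16] and the chain rule behind directed information [17].

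**Comparison with [1].** Our results are consistent with the lower bound of [1], which concerns a prescribed time. They also sharpen the bounds at such a time. The discount factors $(1-\gamma)^{-5/2}$ and $(1-\gamma)^{-1}$ in its upper and lower bounds both become $(1-\gamma)^{-3/2}$. The mixing time and $\sqrt{\log(1/\varepsilon)}$ disappear from the error. Our burn-in is, however, quadratic in $1/(1-\gamma)$, where that of [1] is linear.

## 2 Background and Problem Formulation

**MDP Model.** The MDP has a finite set of state-action pairs $\mathcal X=\mathcal S\times\mathcal A$, kernel $P$, random rewards in $[0,1]$, and discount $\gamma\in[1/2,1)$. Put $\Gamma=1/(1-\gamma)$. We write $\mathcal T$ for the Bellman optimality operator, $Q^*$ for its fixed point, and $\|\cdot\|$ for the sup norm. Each table $Q$ has a value function $V(s)=\max_aQ(s,a)$, which carries the same indices.

**Sampling.** Each agent follows a fixed stationary behavior policy from an arbitrary initial state. The $N$ trajectories are independent. Let $x_{i,t}$ be the pair visited by agent $i$ at time $t$.

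**Assumption 1.** For known $\lambda>0$ and $\tau\in\mathbb N$, we have $\mathbb P(x_{i,t+\tau}=x\mid x_{i,t}=x')\ge\lambda$ for all $i,x,x'$.

The full-coverage assumption of [1], with minimum stationary probability $\lambda_{\min}$ and mixing time $\bar\tau$, gives $\lambda=\lambda_{\min}/2$ and $\tau=\bar\tau\lceil\log_2(2/\lambda_{\min})\rceil$.

**Adversarial Agent Model.** A *fixed adversary* selects at most $\varepsilon N$ agents before the run and controls their messages. It knows the MDP, the protocol, and all samples and messages generated so far, including those of the current round. It does not see future samples. The server knows $\varepsilon>0$ and the sender of each message.

**Problem 1.** Given integers $T_0,K\ge1$, let $T_k=2^kT_0$. A *protocol* is any interactive, possibly randomized procedure in which the server outputs $\widehat Q_k$ after $T_k$ transitions per agent, for $k=1,\dots,K$. How small can the average of the normalized errors

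$$\mathcal E_k=\sqrt{\lambda T_k/\Gamma^3}\,\|\widehat Q_k-Q^*\|$$

be made?

The answer is expressed by

$$\psi_F(\nu)=\nu+\frac\varepsilon K+\frac{\varepsilon}{\sqrt{Kv}},\qquad v=\log\Big(e+\frac{\varepsilon^2}{K\nu^2}\Big).\tag{1}$$

**Challenges.** An effective lie is no larger than honest sampling noise, so penalizing it also penalizes honest agents. The server has no ground truth, and the adversary can attack the estimates used for auditing. For the lower bound, the attack must keep working after the server has learned the directions of all earlier lies.

## 3 Audited Federated Q-Learning

Suppose $\varepsilon\le1/2-g$ for a fixed $g>0$. Set $C_0=8/\sqrt g$ and

$$J=\lceil\log_2(NT_0)\rceil,\quad \ell=\log\frac{16|\mathcal X|(K+J)}{\delta},\quad \nu=\sqrt{\frac\ell N},\quad \psi=\psi_F(\nu),\quad \eta=\frac{g\varepsilon}{100K\psi}.$$

Let $M$ be a power of two depending only on $g$, specified in Appendix B. Epochs are numbered $j=1-J,\dots,K$, and those with $j\le0$ are a warm-up. The batch sizes are

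$$n_j=M^{j-1}\lfloor\lambda T_0/15\rfloor\quad(j\ge1),\qquad n_j=\lfloor n_1/J\rfloor\quad(j\le0).$$

An epoch has three rounds of $\lceil4n_j/\lambda\rceil$ steps. In each round, an agent's batch at $x$ consists of its first $n_j$ transitions from $x$. An agent with an incomplete batch sends zeros, and missing messages are read as zeros. Operations on tables are coordinatewise.

In epoch $j$, a transition with reward $r$ and next state $s'$ gives the Bellman sample $Z=r+\gamma V_{j-1}(s')\in[0,\Gamma]$. Its mean is $\mu_j=\mathcal TQ_{j-1}$.

■ **Calibration.** From its first batch, each agent reports three averages: that of $Z$, that of $(Z-Z')^2/2$ over $\lfloor n_j/2\rfloor$ disjoint pairs of samples, and that of $\gamma(V_{j-1}-V_{j-2})(s')$. The server calls their medians $c_j$, $\hat\sigma_j^2-3\Gamma/2$ and $h_j$, respectively. It broadcasts $c_j$ and $u_j=C_0\hat\sigma_j\sqrt{n_j}$.

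■ **Weighted Aggregation.** In its second batch, agent $i$ adds up the values $Z-c_j$ until the sum has absolute value at least $u_j/2$ or the batch ends. It reports the sum divided by $u_j$, denoted $y_{ij}$, and the fraction $q_{ij}$ of the batch that it used. The server projects the reports onto $[-1,1]\times[0,1]$ and forms

$$F_j(x,z)=\frac1N\sum_iw_{ij}\big(y_{ij}(x)-z\,q_{ij}(x)\big).$$

It picks $\hat\theta_j(x)\in[-1,1]$ minimizing $|F_j(x,\cdot)|$ and broadcasts $d_j=c_j+u_j\hat\theta_j/n_j$. Thus $d_j$ estimates $\mu_j$, and $\hat\theta_j$ estimates

$$\theta_j=n_j(\mu_j-c_j)/u_j.$$

■ **Local Planning.** With the empirical kernel $\widehat P_i$ of its third batch, agent $i$ solves the Bellman equation

$$Q^{(i)}=d_j+\gamma\widehat P_i(V^{(i)}-V_{j-1}).$$

The server takes the median of these tables, projects it onto $[0,\Gamma]$, and broadcasts the result $Q_j$.

■ **Audit.** The weights start at $w_{ij}=1$ for $j\le2$. They have caps $\kappa_j=1$ for $j\le2$ and $\kappa_{j+2}=(1+4\eta^2)\kappa_j$ for $j\ge1$. After epoch $j+1$, the server audits epoch $j\ge1$ as follows. It projects $n_j(d_{j+1}-h_{j+1}-c_j)/u_j$ onto $[-1,1]$ to obtain a second estimate $\tilde\theta_j$ of $\theta_j$. It selects a pair $x_j$ and a sign $\varsigma_j$ maximizing $\varsigma F_j(x,\tilde\theta_j(x))$, and sets

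$$z_{ij}=\varsigma_j\big(y_{ij}-\tilde\theta_jq_{ij}\big)(x_j),\qquad w_{i,j+2}=\min\{\kappa_{j+2},\,w_{ij}(1-\eta z_{ij})\}.\tag{2}$$

> **Algorithm 1 (Audited Fed-Q).**
> 1. Set $Q_{-J}=Q_{-J-1}=0$.
> 2. In each epoch $j$, run calibration, weighted aggregation and local planning. If $j\ge2$, audit epoch $j-1$.
> 3. At time $T_k$, output $\widehat Q_k=Q_j$ with $j=\lceil k/\log_2M\rceil$. Stop at time $T_K$.

**Key Messages.** Stopping the sum makes honest scores bounded and, by Wald's identity, exactly centered at $\theta_j$. An audit has $M$ times as much data as the epoch it examines, so corrupting it requires a much larger normalized error, which is audited in turn. The algorithm runs in polynomial time and uses $O(\log(NT_K))$ rounds, with $O(|\mathcal X|)$ numbers per message.

## 4 Main Results

**Theorem 1 (Upper bound over a run).** *There is a constant $C$ depending only on $g$ with the following property. Let $\delta\in(0,1)$. Suppose that Assumption 1 holds, $N\ge C\ell$, and*

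$$T_0\ge CJ(\ell+\log N)(\Gamma^2+\tau)/\lambda.$$

*Against any fixed adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\frac1K\sum_{k=1}^K\mathcal E_k\le C\psi_F(\nu)\qquad\text{and}\qquad\max_{k\le K}\mathcal E_k\le C(\nu+\varepsilon).$$

**Discussion.**

- **The price is paid once.** Suppose $\varepsilon^2N/\ell\ge(T_K/T_0)^c$ for a fixed $c>0$. Then $v=\Omega(K)$ and $\nu=O(\varepsilon/K)$, so $\sum_k\mathcal E_k=O(\varepsilon)$. For every $a>0$, only $O(1/a)$ checkpoints have $\mathcal E_k\ge a\varepsilon$.
- **Linear speedup returns.** Once $K\ge\varepsilon^2/\nu^2$, the average error is $O(\nu)$, as if every agent were honest.
- **The size of the gain.** Since $K=\log_2(T_K/T_0)$, the improvement is at most logarithmic in the length of the run. Theorem 2 shows that no more is available.

**Proof Sketch for Theorem 1.** The main step controls the aggregation errors $\alpha_j=\|\hat\theta_j-\theta_j\|$.

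**Lemma 1 (Cumulative aggregation error).** *Under the conditions of Theorem 1, with probability at least $1-\delta$, we have $\max_j\alpha_j=O(\psi+\varepsilon)$ and $\sum_{j=1}^K\alpha_j=O(K\psi)$.*

Up to noise, an error $\alpha_j$ costs the adversary weight of order $\eta\alpha_j$. Its initial weight is at most $\varepsilon$, so its total damage is of order $\varepsilon/\eta$. Meanwhile the honest weights spread out, which inflates the noise by $e^{O(\eta^2K)}$. Balancing these effects subject to $\eta=O(1)$ gives (1). Appendix B contains the proof.

■ **Information-Theoretic Lower Bound.** Every term of (1) is necessary.

**Theorem 2 (Lower bound over a run).** *There are universal constants $c,C>0$ with the following property. Let $|\mathcal S|=2d\ge8$, $|\mathcal A|\ge2$, $\lambda\le1/(4|\mathcal X|)$, $\tau\ge\Gamma$, $\varepsilon\in(0,1/2)$ and $T_0\ge C\Gamma\log(Nd)/\lambda$. Put $\nu_0=\sqrt{(\log d)/N}$. There are behavior policies such that, for every protocol, some MDP satisfying Assumption 1 and some fixed adversary give*

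$$\mathbb P\Big(\mathcal E_k\ge c\,\psi_F(\nu_0)\text{ for at least }K/32\text{ values of }k\Big)\ge\frac18.$$

**Main Takeaway.** The two bounds differ only in constants and in the replacement of $\ell$ by $\log d$. They match up to constants whenever $|\mathcal A|$, $1/\delta$ and $\log(NT_K)$ are at most polynomial in $|\mathcal S|$. Taking $K=1$ shows that the second bound of Theorem 1 is also optimal at any prescribed checkpoint.

The proof, in Appendix C, encodes a sequence of successively finer digits in the transition kernel. Each digit is hidden until its checkpoint has passed. A fixed adversary can make the data follow any law that dominates roughly $1-\varepsilon$ times the true law, so it has a log-likelihood budget of order $\varepsilon$. Hiding $K$ digits of normalized size $b$ perfectly costs $Kb$. If a fraction $e^{-v}$ of the agents may reveal the truth, the cost is $b\sqrt{Kv}$, and the choice of $v$ in (1) makes this leak too small to use. The two calculations parallel basic and advanced composition in differential privacy [18].

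## 5 Extension to Recruiting Adversaries

A *recruiting adversary* may corrupt an agent at any time, after seeing its latest sample and before it communicates. Corruption is permanent, and at most $\varepsilon N$ agents are ever corrupted. Define

$$\psi_R(\nu)=\nu+\varepsilon/\sqrt K.$$

**Theorem 3 (Recruiting adversaries).** *Theorems 1 and 2 hold for recruiting adversaries with $\psi_R$ in place of $\psi_F$, when Algorithm 1 uses $\psi=\psi_R(\nu)$.*

**Main Takeaway.** With many agents, the optimal total $\sum_k\mathcal E_k$ is of order $\varepsilon$ against a fixed adversary and $\varepsilon\sqrt K$ against a recruiting one. A fixed adversary can only mix false trajectories in with the true ones. A recruiting adversary can also suppress the true trajectories that would expose it. Appendices B and D prove the two bounds.

## 6 Conclusion

The $\varepsilon/\sqrt T$ bias can be forced at any chosen time but cannot be sustained, and (1) gives the level that can. Our constants, especially $M$, are large, and we make no claim about practical performance. The corresponding rate under partial coverage with overlapping source sets remains open.

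## Appendix A. Standard Results

We use Wald's identity, the maximal inequalities of Kolmogorov and Doob, the bounds $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the following facts.

**Hoeffding.** If $m$ independent variables each lie in an interval of length $R$, their average exceeds its mean by more than $R\sqrt{z/(2m)}$ with probability at most $e^{-z}$. The same holds for the lower tail.

**Maximal Bernstein.** If independent centered variables are bounded in absolute value by $b$ and have total variance at most $B$, some partial sum reaches $z$ with probability at most $\exp(-z^2/(2B+2bz/3))$.

**Fano.** If $\omega$ is uniform on $d$ values, any guess based on $X$ is wrong with probability at least $1-(I(\omega;X)+\log2)/\log d$.

## Appendix B. Proof of the Upper Bounds in Theorems 1 and 3

We treat both adversaries together. For the analysis, continue the run beyond time $T_K$ through epoch $K$, with corrupted agents sending zeros.

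■ **Parameters.** Put $\iota=\ell+\log N$ and $\zeta=\Gamma\sqrt{2\iota/n_0}$. For large $C$, we have $n_0\ge2\tau\iota$ and $\zeta\le1/(10C_0)$. Let $\kappa=e^{2\eta^2K}$, which bounds $\kappa_j$ for $j\le K+1$. We claim that

$$\eta\le g/100,\qquad\kappa\nu\le\min\{2\psi,\,g/8\}.\tag{3}$$

The first bound follows from $K\psi\ge\varepsilon$. In the fixed model, $K\psi^2\ge\varepsilon^2/v$ gives $\kappa\le e^{v/4}\le e^{v/2}/\sqrt v$. Hence

$$\kappa\nu\le\frac{\sqrt e\,\nu+\varepsilon/\sqrt K}{\sqrt v}\le2\psi,\qquad(\kappa\nu)^4\le e\nu^4+\frac{\varepsilon^2\nu^2}K\le3\nu^2.$$

In the recruiting model, $K\psi^2\ge\varepsilon^2$ gives $\kappa\le1+g/2$. Since $N\ge C\ell$, (3) follows in both cases.

■ **Notation.** Define

$$\sigma_j^2=\operatorname{Var}(Z)+\Gamma,\quad E_j=\sqrt{n_j/\Gamma^3}\,\|Q_j-Q^*\|,\quad\rho_j=\|\tilde\theta_j-\theta_j\|,\quad f_j=\max_x|F_j(x,\tilde\theta_j(x))|.$$

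Let $Q_j^\sharp$ solve $Q^\sharp_j=d_j+\gamma P(V^\sharp_j-V_{j-1})$. Let $G_j$ be the set of agents still honest when the second round of epoch $j$ begins. For $j>K$, it is the set of agents never corrupted. A superscript $\circ$ marks the report that an agent would send if it were honest, and $\xi_{ij}=y_{ij}^\circ-\theta_jq_{ij}^\circ$.

Since $|z_{ij}|\le2$, the weights are nonnegative. Before capping, update (2) lowers their average by exactly $\eta f_j$. Therefore

$$\frac1N\sum_iw_{ij}\le1\quad\text{for every }j.\tag{4}$$

**Lemma 2 (Good event).** *With probability at least $1-\delta$, all batches are complete and the following hold in every epoch and at every pair.*

*(a) We have $\sigma_j^2\le\hat\sigma_j^2\le2\sigma_j^2$, $|\theta_j|\le1/4$, and*
$$|h_j-\gamma P(V_{j-1}-V_{j-2})|\le\sqrt{2\iota/n_j}\,\|Q_{j-1}-Q_{j-2}\|.$$

*(b) For both $b_i=w_{ij}$ and $b_i=w_{ij}(1-w_{ij}/\kappa_{j+2})$, we have $|N^{-1}\sum_{i\in G_j}b_i\xi_{ij}|\le3\kappa\nu$. Moreover,*
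$$\frac1N\sum_{i\in G_j}w_{ij}q^\circ_{ij}\ge\frac1N\sum_{i\in G_j}w_{ij}-\frac g4-\kappa\nu.$$

*(c) For every agent, $|(\widehat P_i-P)(V^\sharp_j-V_{j-1})|\le\sqrt{2\iota/n_j}\,\|Q^\sharp_j-Q_{j-1}\|$.*

*Proof.* Condition on the history at the start of a round, and fix a pair $x$.

Discard the first $\tau$ times of the round, leaving at least $3n_j/\lambda$, and split the rest into residue classes modulo $\tau$. By Assumption 1, an agent's number $B'$ of visits to $x$ in a class of size $m$ satisfies $\mathbb Ee^{-B'}\le e^{-\lambda m/2}$. By Hölder's inequality, its total $B$ satisfies $\mathbb Ee^{-B/\tau}\le e^{-3n_j/(2\tau)}$. Thus $\mathbb P(B<n_j)\le e^{-n_j/(2\tau)}\le e^{-\iota}$.

By the strong Markov property, the next $n_j$ transitions from $x$, whether or not they fall within the round, are i.i.d. and independent across agents. We apply the remaining bounds to these samples. They are the actual batches whenever the batches are complete.

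Hoeffding's inequality gives (c) for each agent, with failure probability $2e^{-\iota}$. With the same failure probability each, an honest third calibration report obeys the bound claimed for $h_j$, and an honest variance report is within $(\Gamma^2/2)\sqrt{2\iota/n_j}\le\Gamma/2$ of $\operatorname{Var}(Z)$. The medians inherit these bounds from the honest majority.

By Chebyshev's inequality, an honest average of $Z$ misses $\mu_j$ by more than $C_0\sigma_j/(4\sqrt{n_j})$ with probability at most $g/4$. Except with probability $e^{-\ell}$, this happens for at most a fraction $g/4+\nu$ of all agents. Since $\varepsilon+g/4+\nu<1/2$, the median $c_j$ is within that distance. This proves (a).

Now condition on the start of the second round, and suppose (a) holds. Since $|Z-c_j|\le\Gamma\le u_j/2$, we have $|y^\circ_{ij}|\le1$ and $|\xi_{ij}|\le2$. Wald's identity gives $\mathbb E\xi_{ij}=0$. Stopping early requires a partial sum of $Z-\mu_j$ to reach $u_j/4$ in absolute value. By Kolmogorov's inequality this has probability at most $16/C_0^2=g/4$, so $\mathbb Eq^\circ_{ij}\ge1-g/4$. The set $G_j$ and the weights are already determined. Hoeffding's inequality and (4) therefore give (b), with failure probability $5e^{-\ell}$.

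The total failure probability per epoch and pair is at most $9Ne^{-\iota}+6e^{-\ell}=15e^{-\ell}$. A union bound finishes the proof. ∎

The rest of the argument is deterministic on this event.

**Lemma 3 (From aggregation error to $Q$-error).** *In every epoch, $E_j\le10C_0\alpha_j+E_{j-1}/2$.*

*Proof.* The table $Q^\sharp_j$ is the optimal $Q$-function for the rewards perturbed by $d_j-\mu_j$. Since $|d_j-\mu_j|\le\sqrt2C_0\sigma_j\alpha_j/\sqrt{n_j}$,

$$\|Q_j^\sharp-Q^*\|\le\frac{\sqrt2C_0\alpha_j}{\sqrt{n_j}}\,\sup_{\pi,x_0}\mathbb E_\pi\sum_{t\ge0}\gamma^t\sigma_j(x_t).\tag{5}$$

The function $\varphi(z)=z(2\Gamma-z)$ is increasing and concave on $[0,\Gamma]$, and $\varphi(0)=0$. Put $U=\varphi(V^*)$. For every $x=(s,a)$ we have $\gamma P_xV^*\le V^*(s)$, so

$$\gamma P_xU+\gamma\operatorname{Var}_x(V^*)=\gamma\varphi(P_xV^*)\le\varphi(\gamma P_xV^*)\le U(s).$$

Telescoping gives $\mathbb E_\pi\sum_t\gamma^{t+1}\operatorname{Var}_{x_t}(V^*)\le\Gamma^2$ for every policy. The triangle inequality for standard deviations and the AM–GM inequality give

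$$\sigma_j(x)\le\frac52\sqrt\Gamma+\frac{\gamma\operatorname{Var}_x(V^*)}{2\sqrt\Gamma}+\|Q_{j-1}-Q^*\|.$$

The supremum in (5) is thus at most $3\Gamma^{3/2}+\Gamma\|Q_{j-1}-Q^*\|$. As $\alpha_j\le2$,

$$E^\sharp:=\sqrt{n_j/\Gamma^3}\,\|Q^\sharp_j-Q^*\|\le5C_0\alpha_j+2C_0\zeta E_{j-1}.$$

For an honest agent,

$$Q^{(i)}-Q_j^\sharp=\gamma\widehat P_i(V^{(i)}-V_j^\sharp)+\gamma(\widehat P_i-P)(V_j^\sharp-V_{j-1}).$$

Lemma 2(c) then yields $\|Q^{(i)}-Q^\sharp_j\|\le\zeta\|Q^\sharp_j-Q_{j-1}\|$. The median satisfies the same bound, and projection cannot increase its distance from $Q^*$. We conclude that

$$\|Q_j-Q^*\|\le\|Q_j^\sharp-Q^*\|+\Gamma\sqrt{2\iota/n_j}\,\|Q_j^\sharp-Q_{j-1}\|,$$

where we have kept the sharper factor $\Gamma\sqrt{2\iota/n_j}\le\zeta$ supplied by Lemma 2(c). Multiplying by $\sqrt{n_j/\Gamma^3}$ and using $n_{j-1},n_j\ge n_0$ gives $E_j\le(1+\zeta)E^\sharp+\zeta E_{j-1}$. The claim follows from $\zeta\le1/(10C_0)$. ∎

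Write $S_m=\sum_{j=1}^m\alpha_j$. Summing Lemma 3 gives

$$\sum_{j=1}^mE_j\le20C_0S_m+E_0.\tag{6}$$

**Lemma 4 (Accuracy of audits).** *For $0\le m<K$, $\ \sum_{j=1}^m\rho_j\le42C_0M^{-1/2}(S_{m+1}+E_0)$.*

*Proof.* Let $\Delta=\|Q_j-Q_{j-1}\|/\sqrt\Gamma$, so that $\sqrt{2\iota}\,\Delta\le\zeta(E_j+E_{j-1})$. Since $\sigma_{j+1}\le\sigma_j+\sqrt\Gamma\Delta$, we have $\hat\sigma_{j+1}/\hat\sigma_j\le\sqrt2(1+\Delta)$. Also $\mu_j=\mu_{j+1}-\gamma P(V_j-V_{j-1})$. Lemma 2(a) and $\alpha_{j+1}\le2$ now give

$$\rho_j\le M^{-1/2}\big(\sqrt2(1+\Delta)\alpha_{j+1}+\sqrt{2\iota}\,\Delta\big)\le M^{-1/2}(2\alpha_{j+1}+E_j+E_{j-1}).$$

Sum over $j$ and apply (6). ∎

■ **Weight potentials.** Let $\phi_j(w)=w-w^2/(2\kappa_j)$, and define

$$\beta_j=\frac1N\sum_{i\notin G_j}w_{ij},\qquad\Phi_j=\frac1N\sum_{i\in G_j}\phi_j(w_{ij}),\qquad\chi_j=\frac{|G_j\setminus G_{j+2}|}N.$$

Here $\beta_j$ is the adversary's weight and $\Phi_j$ is a lower bound on the honest weight. In the fixed model, $\chi_j=0$.

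**Lemma 5 (Effect of one audit).** *For $1\le j<K$,*

$$\begin{aligned}\beta_{j+2}&\le\beta_j-\eta f_j+\eta(3\kappa\nu+\rho_j)+2\kappa\chi_j,\\ \Phi_{j+2}&\ge\Phi_j-\eta(3\kappa\nu+\rho_j)-\kappa\chi_j.\end{aligned}$$

*Proof.* The honest score is $z^\circ_{ij}=\varsigma_j\big(\xi_{ij}+(\theta_j-\tilde\theta_j)q^\circ_{ij}\big)(x_j)$. By (4), both choices of $b_i$ in Lemma 2(b) satisfy

$$\Big|\frac1N\sum_{i\in G_j}b_iz^\circ_{ij}\Big|\le3\kappa\nu+\rho_j.\tag{7}$$

Before capping, the average weight falls by $\eta f_j$. The agents in $G_{j+2}$ reported honestly, and every uncapped weight is at most $2\kappa$. By (7), these agents contribute at least

$$\frac1N\sum_{i\in G_j}w_{ij}-\eta(3\kappa\nu+\rho_j)-2\kappa\chi_j$$

to the uncapped average. Subtracting proves the first bound, since capping only lowers weights.

The function $\phi_{j+2}$ is maximized at $\kappa_{j+2}$, so capping cannot lower it. For $|z|\le2$, the relation $\kappa_{j+2}=(1+4\eta^2)\kappa_j$ gives

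$$\phi_{j+2}\big(w(1-\eta z)\big)\ge\phi_j(w)-\eta z\,w(1-w/\kappa_{j+2}).$$

Sum this over $G_j$ with $z=z_{ij}^\circ$ and apply (7). Removing the agents outside $G_{j+2}$ costs at most $\kappa\chi_j$. ∎

**Proof of Lemma 1.** Put $R_m=\eta\sum_{j=1}^m(3\kappa\nu+\rho_j)$, with $R_m=0$ for $m\le0$. Let $\varepsilon'=\varepsilon$ in the fixed model and $\varepsilon'=\kappa\varepsilon$ in the recruiting model. In both, $\varepsilon'\le\min\{2\varepsilon,\varepsilon+g/4\}$.

For $j\le2$, $\beta_j$ is the fraction corrupted so far and $\Phi_j=(1-\beta_j)/2$. Along epochs of one parity, this initial fraction and the subsequent $\chi_j$ add up to at most $\varepsilon$. Telescoping Lemma 5 along each parity therefore gives, for every epoch $j$ and every $m<K$,

$$\Phi_j-\kappa\chi_j\ge\tfrac12-\varepsilon'-R_{j-2},\qquad\beta_j+2\kappa\chi_j\le4\varepsilon+R_{j-2},\qquad\eta\sum_{j=1}^mf_j\le8\varepsilon+R_m.\tag{8}$$

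Suppose that $R_{j-2}\le g\varepsilon/4$. By Lemma 2(b), (3) and (8), the affine function $F_j(x,\cdot)$ decreases at rate

$$\frac1N\sum_iw_{ij}q_{ij}(x)\ge\Phi_j-\kappa\chi_j-\frac g4-\kappa\nu\ge\frac g4.$$

Thus $|\hat\theta_j(x)-z|\le(4/g)|F_j(x,z)|$ for all $z\in[-1,1]$. Also $|F_j(x,\theta_j(x))|\le3\kappa\nu+2\beta_j+4\kappa\chi_j$. Taking $z=\theta_j(x)$ and, for audited epochs, $z=\tilde\theta_j(x)$, we obtain

$$\alpha_j\le\bar\alpha:=\frac{36}g(\psi+\varepsilon),\qquad\alpha_j\le\frac4gf_j+\rho_j.\tag{9}$$

The first bound holds throughout the warm-up. Since $E_{-J}\le T_0$, Lemma 3 gives $E_0\le20C_0\bar\alpha+\nu$. Our choice of $\eta$ ensures $\eta\bar\alpha\le\varepsilon$ and $\eta\nu\le\varepsilon$.

We now prove by induction that $R_m\le g\varepsilon/4$ for $0\le m<K$. If this holds for all smaller indices, then (9) holds through epoch $m+1$. Use its second bound for $j\le m$ and its first for $j=m+1$. With $C_1=32/g+20C_0+2$, (8) gives

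$$\eta(S_{m+1}+E_0)\le\frac4g(8\varepsilon+R_m)+R_m+(20C_0+2)\varepsilon\le C_1(\varepsilon+R_m).\tag{10}$$

Choose $M$ so that $42C_0C_1M^{-1/2}\le g/100$. Lemma 4, (3) and (10) yield

$$R_m\le6\eta K\psi+\frac g{100}(\varepsilon+R_m)=\frac{7g\varepsilon}{100}+\frac g{100}R_m.$$

Hence $R_m\le g\varepsilon/4$, which completes the induction. So $\alpha_j\le\bar\alpha$ in every epoch, and (10) with $m=K-1$ gives $S_K+E_0\le2C_1\varepsilon/\eta=O(K\psi)$. ∎

**Completion of the proof.** The last bound and (6) give $\sum_{j=1}^KE_j=O(K\psi)$. Lemma 3 and $\psi\le\nu+2\varepsilon$ give $\max_{j\ge1}E_j=O(\nu+\varepsilon)$.

The warm-up lasts at most $T_0$ steps, and epoch $j\ge1$ lasts at most $M^{j-1}T_0$. Epoch $j$ therefore ends by time $2M^{j-1}T_0$. For $j=\lceil k/\log_2M\rceil$,

$$2M^{j-1}T_0\le T_k\le30Mn_j/\lambda.$$

Thus $Q_j$ is available at time $T_k$, and $\mathcal E_k\le\sqrt{30M}E_j$. Each epoch serves at most $\log_2M$ checkpoints, and both bounds follow. ∎

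## Appendix C. Proof of Theorem 2

■ **Construction of the instances.** Fix $p\in[1/2,3/4]^d$. The states are $(j,y)\in[d]\times\{0,1\}$, and the reward is $y$. The initial index $j$ is uniform and the initial bit is $0$. At each step the state *jumps* with probability $1/\Gamma$ and otherwise stays. A jump from index $j$ draws a uniform new index and an independent new bit. The bit is Bernoulli$(p_j)$ under a distinguished action $a^\star$, and Bernoulli$(1/4)$ under the other actions.

Every agent plays $a^\star$ with probability $8d\lambda\le1/|\mathcal A|$ and otherwise plays a uniformly chosen other action. Within $\tau\ge\Gamma$ steps, a jump occurs with probability at least $1/2$. After the last such jump, every state has probability at least $1/(4d)$. Hence Assumption 1 holds.

Let $V$ be the value of always playing $a^\star$, and let $\bar V_y$ be its average over the index. Then

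$$(1+\gamma)V(j,y)=\Gamma y+\gamma\bar V_0+\gamma p_j(\bar V_1-\bar V_0).$$

It follows that $\bar V_1-\bar V_0=\Gamma/(1+\gamma)>0$, so this policy is optimal. Subtracting the equations for $p$ and $p'$ gives

$$\|Q_p^*-Q^*_{p'}\|\ge\|V_p^*-V^*_{p'}\|\ge\frac{\gamma\Gamma\|p-p'\|}{(1+\gamma)(1+2\gamma)}\ge\frac\Gamma6\|p-p'\|.\tag{11}$$

The *record* of a jump consists of the old index, the action and the new bit. An agent's records are i.i.d., with a law that we denote by $r_p$. Its trajectory is determined by its records and by independent *auxiliary variables* whose law does not depend on $p$: the jump times and the actions at the other steps. Each combination $(j,a^\star)$ has probability $8\lambda$, so

$$|r_p/r_{p'}-1|\le4\|p-p'\|_1,\qquad\chi^2(r_p\,\|\,r_{p'})\le43\lambda\|p-p'\|_1^2.\tag{12}$$

■ **A parameter with many scales.** Fix $0<b\le\sqrt{\log d}$. Put $L=\lceil K/4\rceil$, $m_0=0$, and

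$$m_l=16^{l-1}\lceil4T_0/\Gamma\rceil,\qquad\Delta_l=b/\sqrt{\lambda m_l}\qquad(1\le l\le L).$$

Then $2T_{4l-3}/\Gamma\le m_l\le4T_{4l-3}/\Gamma$. *Block $l$* consists of records $m_{l-1}+1,\dots,m_l$. For $\omega\in[d]^L$, with $\mathbf e_j$ the standard basis vectors, define

$$p^{(l)}=\tfrac12\mathbf 1+\sum_{h<l}\Delta_h\mathbf e_{\omega_h},\qquad p=p(\omega)=p^{(L+1)}.$$

We have $\|p-p^{(l)}\|_1\le4\Delta_l/3$. For large $C$, the condition on $T_0$ gives $\lambda m_1\ge36\log d$, so $p\in[1/2,3/4]^d$.

Let $\mathsf P_\omega=r_p^{\otimes m_L}$ be the true law of the first $m_L$ records. The *decoy law* $\widetilde{\mathsf P}_\omega$ instead draws the records of block $l$ independently from $r_{p^{(l)}}$. By (12), the $\chi^2$ divergences between true and decoy records, in either direction, sum to at most $80b^2$ within each block.

■ **From a displayed law to estimation error.** Put $\varepsilon_0=\varepsilon/16$. We say that an attack *displays* a family of laws $(D_\omega)$ if, given $\omega$:

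- each agent is corrupted with probability at most $\varepsilon_0$;
- every agent follows the protocol on a trajectory built from a true or false stream of records;
- the first $m_L$ records of the $N$ streams are i.i.d. across agents with law $D_\omega$, independently of the auxiliary variables.

Suppose $D_\omega\ge(1-\varepsilon_0)\mathsf P_\omega$ pointwise. Then the family can be displayed with a set chosen in advance. Corrupt each agent independently with probability $\varepsilon_0$, and give each corrupted agent a stream drawn from $(D_\omega-(1-\varepsilon_0)\mathsf P_\omega)/\varepsilon_0$.

**Lemma 6.** *Suppose an attack displays $(D_\omega)$ and one of the following holds.*

*(i) For all $\omega\in[d]^L$, $\ \mathrm{KL}(D_\omega\|\widetilde{\mathsf P}_\omega)\le L\nu_0^2/8$.*

*(ii) For $\omega\in\{1,2\}^L$ and every $l$, the law of the first $l$ blocks under $D_\omega$ depends only on $\omega_{<l}$.*

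*Then, for some $\omega$, an attack of the same type with at most $\varepsilon N$ agents forces $\mathcal E_k\ge b/72$ at $K/32$ or more checkpoints, with probability at least $1/8$.*

*Proof.* Draw $\omega$ uniformly from the indicated set, and let $X_l$ collect block $l$ of all $N$ streams. In case (i), two applications of the chain rule give

$$\begin{aligned}\sum_lI(\omega_l;X_{\le l}\mid\omega_{<l})&=\sum_l\sum_{h\le l}I(\omega_l;X_h\mid X_{<h},\omega_{<l})\\&=\sum_hI(\omega_{\ge h};X_h\mid X_{<h},\omega_{<h})\\&\le N\,\mathbb E\,\mathrm{KL}(D_\omega\|\widetilde{\mathsf P}_\omega)\le\frac L8\log d.\end{aligned}$$

For the first inequality, bound each conditional information by the expected divergence from the decoy law of block $h$, which depends only on $\omega_{<h}$. Then apply the chain rule for divergence. By Fano's inequality and $d\ge4$, guesses of $\omega_l$ from $(X_{\le l},\omega_{<l})$ fail with probability at least $3/8$ on average over $l$. In case (ii), every such guess fails with probability at least $1/2$.

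We build a guess from the protocol. Using $X_{\le l}$ and the auxiliary variables, simulate it until time $T_{4l-3}$. This is possible unless some agent makes at least $m_l$ jumps. By the Chernoff bound, that event has probability at most $Ne^{-T_{4l-3}/(3\Gamma)}\le1/16$.

Let $\hat p$ be the parameter in our finite family whose optimal $Q$-function is closest to the output. If $\mathcal E_{4l-3}<b/72$, then (11) gives

$$\|\hat p-p\|\le\frac{12}\Gamma\|\widehat Q_{4l-3}-Q_p^*\|<\frac{\Delta_l}3.$$

Coordinate $\omega_l$ of $p-p^{(l)}$ is at least $\Delta_l$, and the others are at most $\Delta_l/3$. The largest coordinate of $\hat p-p^{(l)}$ then identifies $\omega_l$.

Consequently, the fraction of indices $l$ with $\mathcal E_{4l-3}\ge b/72$ has mean at least $5/16$. It is at least $1/8$ with probability at least $3/16$. By Markov's inequality, more than $\varepsilon N$ agents are corrupted with probability at most $1/16$. So with probability at least $1/8$, the budget is respected and at least $L/8\ge K/32$ checkpoints have the stated error.

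Averaging fixes $\omega$ and, for a set chosen in advance, a particular set within the budget. A recruiting adversary simply stops recruiting when its budget runs out. ∎

■ **The term $\nu_0$: no attack.** Take $D_\omega=\mathsf P_\omega$ and $b=\nu_0/26$. The divergence is at most $80Lb^2\le L\nu_0^2/8$, so (i) holds.

■ **The term $\varepsilon/K$: perfect hiding.** Take $b=\varepsilon/(320K)$ and $\omega\in\{1,2\}^L$. Let $f_{l,p}$ be the probability mass function of block $l$ under parameter $p$. Given $\omega_{<l}$, let $\bar f_l$ be the pointwise maximum of $f_{l,p(\omega)}$ over the remaining digits. Telescoping along the digits gives

$$\bar f_l\le f_{l,p^{(l)}}+\sum_{h=0}^{L-l}\ \sum_{\omega_l,\dots,\omega_{l+h}}\big(f_{l,p^{(l+h+1)}}-f_{l,p^{(l+h)}}\big)_+.$$

By (12) and Pinsker's inequality, each summand has mass at most $5b\,4^{-h}$. The mass of $\bar f_l$ is therefore at most $1+\sum_{h\ge0}2^{h+1}\cdot5b\,4^{-h}=1+20b$.

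Let $D_\omega$ be the product over $l$ of the normalized functions $\bar f_l$. It satisfies (ii), and

$$D_\omega\ge(1+20b)^{-L}\mathsf P_\omega\ge(1-\varepsilon_0)\mathsf P_\omega.$$

■ **The term $\varepsilon/\sqrt{Kv}$: hiding with a leak.** Let $v$ be as in (1) with $\nu=\nu_0$. We may assume $v\le K$, since otherwise the preceding term is larger. Take $b=\varepsilon/(1000\sqrt{Kv})$.

For record $m$ in block $l$, let $W_m$ be the value of $r_p/r_{p^{(l)}}-1$ at that record. Under the decoy law these variables are independent and centered. By (12), they are bounded in absolute value by $b\le\varepsilon_0/2$ and have total variance at most $80Lb^2$.

Let $\vartheta$ be the first index at which their partial sum exceeds $\varepsilon_0/2$, or $m_L$ if there is none. Define $D_\omega$ by drawing decoy records through index $\vartheta$ and records with the true law afterwards. For every stream,

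$$\frac{\mathsf P_\omega}{D_\omega}=\prod_{m\le\vartheta}(1+W_m)\le\exp\Big(\sum_{m\le\vartheta}W_m\Big)\le e^{\varepsilon_0}.$$

Hence $D_\omega\ge(1-\varepsilon_0)\mathsf P_\omega$.

The law of $\vartheta$ is the same under $D_\omega$ and $\widetilde{\mathsf P}_\omega$. We have $Lb^2\le10^{-6}\varepsilon^2/v$ and $b\le10^{-3}\varepsilon/v$, so the maximal Bernstein inequality gives

$$D_\omega(\vartheta<m_L)\le\exp\Big(-\frac{(\varepsilon/32)^2}{160Lb^2+b\varepsilon/48}\Big)\le e^{-v}\le\frac{K\nu_0^2}{\varepsilon^2}.$$

Only the records after $\vartheta$ contribute to the divergence from the decoy law. By the chain rule,

$$\mathrm{KL}(D_\omega\|\widetilde{\mathsf P}_\omega)\le80Lb^2\cdot\frac{K\nu_0^2}{\varepsilon^2}\le\frac{L\nu_0^2}8,$$

so (i) holds.

Apply Lemma 6 to the construction corresponding to the largest term of $\psi_F(\nu_0)$. This proves Theorem 2. ∎

## Appendix D. Proof of the Lower Bound in Theorem 3

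The term $\nu_0$ was obtained in Appendix C without an attack. For the other term, take $b=\varepsilon/(1000\sqrt K)$. We show that a recruiting adversary can display $\widetilde{\mathsf P}_\omega$ itself, which satisfies condition (ii) of Lemma 6.

Indices, actions and jump times evolve independently of the bits, and the adversary will alter only bits. Condition on the former variables. For a string $z$ of jump bits, write $\mathsf P(z)$ and $\widetilde{\mathsf P}(z)$ for its true and decoy probabilities. Define

$$Y(z)=\frac{\widetilde{\mathsf P}(z)}{\mathsf P(z)},\qquad Y_*(z)=\min_{z'\text{ a prefix of }z}Y(z'),\qquad H(z)=\mathsf P(z)Y_*(z)\le\widetilde{\mathsf P}(z).$$

The prefixes include $z$ and the empty string, for which $Y=1$.

The adversary treats the agents independently. When an honest agent with history $z$ draws the bit $y$, it is left honest with probability $Y_*(zy)/Y_*(z)$ and is corrupted otherwise. A newly or previously corrupted agent with displayed history $z$ displays the next bit $y'$ with probability proportional to $\widetilde{\mathsf P}(zy')-H(zy')$. These rules use only the indices and actions observed so far.

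We claim that an agent displays $z$ with probability $\widetilde{\mathsf P}(z)$, and does so while still honest with probability $H(z)$. Assume this for $z$. The first rule sends honest mass $H(zy)$ to each extension $zy$. The remaining mass is

$$\widetilde{\mathsf P}(z)-\sum_yH(zy)=\sum_y\big(\widetilde{\mathsf P}(zy)-H(zy)\big),$$

and the second rule distributes it so that each extension has total mass $\widetilde{\mathsf P}(zy)$. The claim follows by induction.

Now remove the conditioning. The likelihood ratios $Y_m$ of the first $m$ records form a martingale under $\mathsf P_\omega$, and $\mathbb EY_{m_L}^2\le e^{80Lb^2}$. By Doob's $L^2$ inequality, an agent is ever corrupted with probability

$$1-\mathbb E\min_mY_m\le\mathbb E\max_m|Y_m-1|\le2\sqrt{e^{80Lb^2}-1}\le\varepsilon_0.$$

Lemma 6 completes the proof. ∎
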